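# Phase transitions and robustness in infinite horizon risk-sensitive control of diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite horizon risk-sensitive control of a nondegenerate diffusion with a compact action space, control in the drift, and an inf-compact running cost. No blanket stability is assumed. Along a compactly supported perturbation of the cost, the optimal ground state diffusion is recurrent at all but countably many levels of the value, and positive recurrent at almost every level. In a scalar model with linear drift and quadratic cost, any countable subset of an interval occurs as the set of exceptional levels in that interval, and geometric ergodicity can fail at every level in it. In a second scalar model the optimal value is finite for every risk parameter $\theta$ and jumps at every rational $\theta\ge1$. There, each stationary Markov control that is optimal for some $\theta\ge1$ has infinite cost for every larger parameter.

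For a globally Lipschitz drift, additive noise and a cost of quadratic growth, in any dimension, we show that jumps are the only obstruction to robust near-optimal control. The best performance that can be guaranteed under vanishing model errors is the right limit of the value in $\theta$. It is approached by feedback based on noisy samples of the state.

## 1. Introduction

A principal reason for using a risk-sensitive criterion is the protection it offers against modeling errors [7, 9]. Intuition about it comes largely from the linear-quadratic problem [16]. There, below the breakdown point, the value is smooth in the risk parameter, and the correct solution of the Riccati equation is the stabilizing one. The optimal gain also keeps a finite cost when the risk parameter is raised slightly.

For nonlinear diffusions, the selection of the correct solution by stability has been established in two settings. In one, all controls satisfy a Lyapunov condition that dominates the cost [3]. In the other, the logarithmic form of the equation is convex in the gradient [11, 12]. See [5] for a survey.

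We consider the controlled diffusion
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t \tag{1.1}$$
in $\mathbb R^d$. For a running cost $c$ we define
$$\Lambda^U_x(c):=\limsup_{T\to\infty}\frac1T\log\mathbb E^U_x\Big[e^{\int_0^Tc(X_t,U_t)\,dt}\Big],\qquad \Lambda^*(c):=\inf_{x,\,U}\Lambda_x^U(c).$$
The risk parameter $\theta>0$ enters by replacing $c$ with $\theta c$.

Arapostathis and Biswas [2] showed that a near-monotone cost suffices for the Hamilton–Jacobi–Bellman (HJB) equation to have a solution. They obtained uniqueness and verification under a strict monotonicity hypothesis on the optimal value. For a *fixed* control they also proved the following.

- The ground state diffusion is recurrent exactly when increasing the cost locally increases the value.
- It is geometrically ergodic exactly when decreasing the cost locally decreases the value.
- For an inf-compact cost, it is geometrically ergodic whenever the risk parameter is below breakdown.

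We ask how much of this survives the minimization over controls. The results fall into three groups.

The first concerns local perturbations of the cost. Theorem 1.1 gives the statements that remain true. Theorem 1.2 shows that their countable exceptional set is arbitrary, and that the last two assertions above fail for the optimal value.

The second concerns the risk parameter. The optimal value can jump below breakdown, even when one only chooses between two linear gains (Example 1.1). The jumps can be dense, and optimal controls can lack any safety margin for a whole half-line of parameters (Theorem 1.3).

The third shows that, under linear-quadratic growth conditions, the jump of the value is exactly the price of robustness (Theorem 1.4). Away from the countably many jumps, a single sampled feedback is nearly optimal for all nearby models.

Robustness to perturbations of the drift is a known consequence of entropy duality [7], and continuity in the model for risk-neutral criteria is studied in [14]. Theorem 1.4 also covers perturbations of the diffusion matrix, sampling and sensor noise. Its proof borrows the use of inf-convolution for sampled feedback from [6], and the treatment of sensor errors from [15]. The scalar models rest on a Riccati equation with several wells, as do the flat pieces of one-dimensional nonconvex effective Hamiltonians in [4, 13].

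Sections 1.1 and 1.2 fix the notation and the assumptions. Section 1.3 states the results, and Section 1.4 collects the known facts that we use. The proofs are in Sections 2 and 3.

### 1.1. Notation

We write $x\cdot y$ for the inner product and $\langle x\rangle:=(1+|x|^2)^{1/2}$. The ball of radius $r$ about the origin is $B_r$, and $\breve\tau_r$ is its hitting time. The space $\mathscr W^{2,p}_{\rm loc}$ is the local Sobolev space, always with $p>d$.

The class $\mathscr C_\circ$ consists of the nonnegative continuous functions that vanish at infinity and are not identically zero. Its Lipschitz, compactly supported members form the class $\mathscr H$. The constant $C$ may change from line to line.

### 1.2. The model

Controls take values in a compact metric space $\mathbb U$, and a control is admissible if it is non-anticipative. The following assumptions are in force throughout.

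**(A1)** The functions $b$, $\sigma$ and $c$ are continuous, and locally Lipschitz in $x$ uniformly in $u$.

**(A2)** $|b(x,u)|+\|\sigma(x)\|\le C\langle x\rangle$.

**(A3)** The matrix $a:=\sigma\sigma^{\mathsf T}$ is positive definite at every point.

**(A4)** $c\ge0$, and $\min_uc(x,u)\to\infty$ as $|x|\to\infty$.

Let $\mathscr L^u:=\frac12a^{ij}\partial_{ij}+b^i(\cdot,u)\partial_i$. The HJB equation at level $\lambda$ is
$$\min_{u\in\mathbb U}\big[\mathscr L^uV(x)+c(x,u)V(x)\big]=\lambda V(x). \tag{1.2}$$
A solution $V\in C^2(\mathbb R^d)$ is *normalized* if $V(0)=1$ and $\inf V>0$.

Let $\mathfrak U_{\rm SM}$ be the class of stationary Markov controls. For $v\in\mathfrak U_{\rm SM}$ we write $b_v$, $c_v$ and $\mathscr L_v$ for the objects obtained by setting $u=v(x)$, and we put $\Lambda^v(c):=\inf_x\Lambda_x^v(c)$. We call $v$ *optimal* if $\Lambda^v(c)=\Lambda^*(c)$.

A *ground state* of $v$ is a positive $\Psi\in\mathscr W^{2,p}_{\rm loc}$ with $\mathscr L_v\Psi+c_v\Psi=\Lambda^v(c)\Psi$. The *ground state diffusion* has diffusion coefficient $\sigma$ and drift $b_v+a\nabla\log\Psi$.

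The hypothesis used in [2] is the following.

**(SM)** $\Lambda^*(c+g)>\Lambda^*(c)$ for all $g\in\mathscr C_\circ$.

It is stated there for the infimum over $\mathfrak U_{\rm SM}$. By Lemma 1.5 below, this makes no difference.

### 1.3. Main results

#### 1.3.1. Results concerning local perturbations of the cost

For $h\in\mathscr H$ let
$$\lambda_h(t):=\Lambda^*(c+th),\qquad t\ge0 .$$
If $\Lambda^*(c)<\infty$, this function is nondecreasing and Lipschitz. A level set of $\lambda_h$ with more than one point is called a *plateau*, and its level a *plateau value*. For a fixed control the corresponding function is convex, so it has at most one plateau.

**Theorem 1.1.** *Suppose that $\Lambda^*(c)<\infty$, and let $h\in\mathscr H$.*

*(a) The following are equivalent:*

1. *(SM) holds.*
2. *$\lambda_h(t)>\lambda_h(0)$ for all $t>0$.*
3. *Every optimal $v\in\mathfrak U_{\rm SM}$ has a recurrent ground state diffusion.*

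*(b) If $\lambda_h'(t)$ exists and is positive, then every $v\in\mathfrak U_{\rm SM}$ that is optimal for $c+th$ has a positive recurrent ground state diffusion.*

*Consequently, $c+th$ satisfies (SM) whenever $\lambda_h(t)$ avoids the countable set of plateau values. Positive recurrence holds whenever $\lambda_h(t)$ avoids a certain set of Lebesgue measure zero.*

The proof is in Section 2.1.

Next, consider the scalar model
$$dX_t=-U_tX_t\,dt+dW_t,\qquad \mathbb U=[1,4]\cup\{20\},\qquad
c(x,u)=\begin{cases}\frac12u^2x^2-\frac u2+\ell(u),&u\le4,\\ 1+100x^2,&u=20.\end{cases}\tag{1.3}$$
The action is a feedback gain. For $u\le 4$ one pays for the control effort and for the gain itself.

**Theorem 1.2.** *Let $D\subset(3,4)$ be countable, possibly empty. There is a Lipschitz function $\ell:[1,4]\to[3,4]$ such that the following hold in the model (1.3), for every even $h\in\mathscr H$.*

1. *$\Lambda^*(2(c+th))<\infty$ for all $t\ge0$, and $\lambda_h$ maps an open interval $J$ onto $(3,4)$.*
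2. *The set of plateau values of $\lambda_h$ in $(3,4)$ is exactly $D$.*
3. *If $t$ is interior to a plateau, then $c+th$ violates (SM), and its HJB equation has infinitely many normalized solutions at the optimal level. If $D$ is dense in $(3,4)$, then such $t$ form an open dense subset of $J$.*
4. *If $t\in J$ and $c+th$ satisfies (SM), then the ground state diffusion of every optimal $v\in\mathfrak U_{\rm SM}$ has drift $O(1/|x|)$. In particular, it is not geometrically ergodic.*

The proof is in Section 3.2.

*Remark 1.1.* Take $D=\emptyset$. Then $\lambda_h$ is strictly increasing on $J$, and the risk parameter can be doubled without breakdown. Yet no optimal ground state diffusion is geometrically ergodic. Hence Theorems 1.6 and 1.8 of [2] do not extend to the optimal value.

*Remark 1.2.* The model (1.3) satisfies Assumptions 2.1 and 2.2 of [1], with $\mathcal K=\mathbb R$ and $\mathcal V=1+x^2$ in the notation used there. Thus those two assumptions alone do not imply uniqueness for the HJB equation.

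#### 1.3.2. Results concerning the risk parameter

**Example 1.1.** Let $dX_t=-U_tX_t\,dt+dW_t$ with $\mathbb U=\{1,10\}$, and let $c(x,1)=1+x^2$ and $c(x,10)=1+25x^2$. We show in Section 3.1 that
$$\Lambda^*(\theta c)=\begin{cases}\theta+\frac12\big(1-\sqrt{1-2\theta}\big),&0<\theta\le\frac12,\\[2pt] \theta+5\big(1-\sqrt{1-\theta/2}\big),&\frac12<\theta\le2.\end{cases}$$
The value jumps from $1$ to about $1.17$ at $\theta=\frac12$.

For $\theta$ slightly below $\frac12$, the HJB equation has two Gaussian solutions at different levels. Each level equals the cost of the associated selector, and both ground state diffusions are stable Ornstein–Uhlenbeck processes. So stability of the ground state diffusion does not certify optimality.

**Theorem 1.3.** *Let $D\subset[1,\infty)$ be countable. There is a scalar model satisfying (A1)–(A4), with $\sigma=1$ and $x\,b(x,u)\le-x^2\langle x\rangle^{-1/2}$ for all $(x,u)$, which has the following properties.*

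1. *$\Lambda^*(\theta c)<\infty$ for every $\theta>0$.*
2. *The map $\theta\mapsto\Lambda^*(\theta c)$ is discontinuous at every point of $D$.*
3. *If $\theta\ge1$ and $v\in\mathfrak U_{\rm SM}$ is optimal for $\theta c$, then $\Lambda^v(\theta'c)=\infty$ for every $\theta'>\theta$.*

The proof is in Section 3.3. Part 3 is reminiscent of Doyle's example [8], but here the state is fully observed and the margin is exactly zero.

#### 1.3.3. Results concerning robustness

We return to arbitrary dimension.

**Assumption 1.1.** The matrix $\sigma$ is the identity, and for some constant $C_0$ and all $x,y,u$,
$$|b(x,u)-b(y,u)|\le C_0|x-y|,\qquad c(x,u)\ge C_0^{-1}\langle x\rangle^2,\qquad |c(x,u)-c(y,u)|\le C_0(\langle x\rangle+\langle y\rangle)|x-y| .$$

This assumption says nothing about stability. It holds in (1.3) and in Example 1.1.

For $\delta\in(0,\frac12)$, let $\mathfrak M_\delta$ be the set of models $(\tilde b,\tilde\sigma,\tilde c)$ that satisfy (A1)–(A4) and
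$$|\tilde b-b|\le\delta\langle x\rangle,\qquad\|\tilde\sigma-I\|\le\delta,\qquad|\tilde c-c|\le\delta c .$$
Write $\Lambda(\theta):=\Lambda^*(\theta c)$, and let $\tilde\Lambda(\theta)$ be the corresponding value in a perturbed model.

A *$\delta$-implementation* of a Borel map $v:\mathbb R^d\to\mathbb U$ is a control of the form $U_t=v(Y_k)$ for $k\tau\le t<(k+1)\tau$, where $0<\tau\le\delta$ and
$$|Y_k-X_{k\tau}|\le\delta\tau\big(\langle X_{k\tau}\rangle+|\xi_k|\big). \tag{1.4}$$
Here the $\xi_k$ are independent standard Gaussian vectors, independent of $W$. The measurement $Y_k$ is any measurable function of $(W_s)_{s\le k\tau}$ and $\xi_0,\dots,\xi_k$ that satisfies (1.4). This allows both quantization and Gaussian sensor noise.

**Theorem 1.4.** *Grant Assumption 1.1, and let $0<\theta<\theta'$ with $\Lambda(\theta')<\infty$.*

1. *There exist a Borel map $v$ and $\delta>0$ with the following property. In every model of $\mathfrak M_\delta$, every $\delta$-implementation $U$ of $v$ satisfies $\Lambda_x^U(\theta\tilde c)\le\Lambda(\theta')$ for all $x$.*
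2. *We have*
$$\lim_{\delta\downarrow0}\ \inf_{\mathfrak M_\delta}\tilde\Lambda(\theta)=\Lambda(\theta),\qquad \lim_{\delta\downarrow0}\ \sup_{\mathfrak M_\delta}\tilde\Lambda(\theta)=\Lambda(\theta+).$$

The proof is in Section 2.2.

*Remark 1.3.* The function $\Lambda$ is monotone. So for all but countably many $\theta$ below breakdown, the value is continuous in the model. For these $\theta$ and any $\varepsilon>0$, one sampled feedback is $\varepsilon$-optimal in all sufficiently close models. At a jump, no design guarantees less than $\Lambda(\theta+)$ on any $\mathfrak M_\delta$.

The model in Theorem 1.3 does not satisfy Assumption 1.1. We do not know whether the jumps can be dense under that assumption.

### 1.4. Some basic results

We use the following results of [2], specialized to (A1)–(A4).

**(F1)** [2, Proposition 1.3 and Lemma 2.1]. If $\Lambda_{\rm m}:=\inf_{v\in\mathfrak U_{\rm SM}}\Lambda^v(c)$ is finite, then (1.2) has a normalized, inf-compact solution at level $\Lambda_{\rm m}$. Every minimizing selector $v$ satisfies $\Lambda^v_x(c)=\Lambda_{\rm m}$ for all $x$. Under (SM) the normalized solution is unique, and every optimal $v\in\mathfrak U_{\rm SM}$ is a minimizing selector a.e.

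**(F2)** [2, Lemmas 2.1 and 2.3]. If $\Lambda^v(c)<\infty$, then the diffusion controlled by $v$ is positive recurrent, and $v$ has a ground state.

**(F3)** [2, Theorem 1.5 and Lemma 2.11]. For such a $v$, the ground state diffusion is recurrent if and only if $\Lambda^v(c+g)>\Lambda^v(c)$ for all $g\in\mathscr C_\circ$. In that case the ground state is unique up to a factor, and
$$\Psi(x)=\mathbb E^v_x\Big[e^{\int_0^{\breve\tau_r}(c_v(X_s)-\Lambda^v(c))ds}\,\Psi(X_{\breve\tau_r})\Big],\qquad|x|>r>0. \tag{1.5}$$
Otherwise, for each $r$ there is $\varepsilon>0$ with $\Lambda^v(c+\varepsilon\mathbb 1_{B_r})=\Lambda^v(c)$.

**(F4)** [2, Theorem 1.6]. The ground state diffusion is geometrically ergodic if and only if $\Lambda^v(c-g)<\Lambda^v(c)$ for some $g\in\mathscr C_\circ$.

We also use Harnack's inequality for nonnegative solutions of equations with a bounded right-hand side, and the interior $\mathscr W^{2,p}$ estimates [10, Theorems 9.11, 9.20 and 9.22].

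The next lemma adapts the resolvent construction in the proof of [2, Proposition 1.3].

**Lemma 1.5.** *(a) Let $V\in\mathscr W^{2,p}_{\rm loc}$ satisfy $\inf V>0$ and $\min_u[\mathscr L^uV+cV]\le\lambda V$ a.e. Then $\Lambda_{\rm m}\le\lambda$.*

*(b) $\Lambda^*(c)=\Lambda_{\rm m}$.*

*Proof.* For a minimizing selector $v$, Itô's formula and Fatou's lemma give $(\inf V)\,\mathbb E^v_x\big[e^{\int_0^T(c_v-\lambda)dt}\big]\le V(x)$. This proves (a).

For (b), let $\Lambda_{x_0}^U(c)<\lambda$. The Dirichlet principal eigenvalues on balls lie below $\lambda$ [2, Lemma 3.1]. Hence, as in the proof of [2, Proposition 1.3], there is $\varphi_n\ge0$, vanishing on $\partial B_n$, such that
$$\min_u\big[\mathscr L^u\varphi_n+(c-\lambda)\varphi_n\big]=-1\quad\text{in }B_n .$$
Itô's formula gives $\varphi_n(x_0)\le\int_0^\infty\mathbb E^U_{x_0}\big[e^{\int_0^t(c-\lambda)ds}\big]dt<\infty$. By the elliptic estimates, a subsequence converges to a solution $\varphi\ge0$ on $\mathbb R^d$. Itô's formula under a minimizing selector, together with $c\ge0$, yields $\varphi\ge1/\lambda$. Now apply (a). ∎

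## 2. Proofs of the results in arbitrary dimension

### 2.1. Proof of Theorem 1.1

*Part (a).* It is clear that (1) implies (2).

Suppose that some optimal $v$ has a ground state diffusion that is not recurrent. By (F3), $\Lambda^v(c+th)=\Lambda^*(c)$ for small $t>0$. So (2) implies (3).

Now suppose that $\Lambda^*(c+g)=\Lambda^*(c)$ for some $g\in\mathscr C_\circ$. Decreasing $g$, we may assume that $g\in\mathscr H$. An optimal $v$ for $c+g$ is then optimal for $c$, and $\Lambda^v(c+g)=\Lambda^v(c)$. By (F3), its ground state diffusion for $c$ is not recurrent. So (3) implies (1).

*Part (b).* Let $v$ be optimal for $c+th$. For $s\ge0$, let $\Lambda_s:=\Lambda^v(c+(t+s)h)$, with ground state $\Psi_s$. Since $\Lambda_s\ge\lambda_h(t+s)$, for small $s>0$ we have
$$\tfrac12\lambda_h'(t)\le m_s:=\frac{\Lambda_s-\Lambda_0}{s}\le\|h\|_\infty .$$
The ground state diffusion of $\Psi_0$ is recurrent by part (a), and that of $\Psi_s$ is recurrent by (F4). Thus (1.5) holds for both functions.

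Choose $B_r\supset\operatorname{supp}h$, and normalize $F_s:=\Psi_s/\Psi_0$ so that $\max_{\bar B_r}F_s=1$. Since $\Lambda_s>\Lambda_0$, formula (1.5) gives $F_s\le1$ on $\mathbb R^d$.

Let $\mathscr L^*$ be the generator of the ground state diffusion of $\Psi_0$. A direct computation gives $\mathscr L^*F_s=s(m_s-h)F_s$. So $G_s:=(1-F_s)/s$ is nonnegative, vanishes at some point of $\bar B_r$, and satisfies
$$\mathscr L^*G_s=(h-m_s)F_s .$$
The right-hand side is bounded uniformly in $s$. By Harnack's inequality, $G_s$ is locally bounded uniformly in $s$. In particular, $F_s\to1$ locally uniformly.

Along a sequence $s\downarrow0$ we obtain $G\ge0$ in $\mathscr W^{2,p}_{\rm loc}$ and $m>0$ such that $\mathscr L^*G=h-m$. By Dynkin's formula, the mean hitting time of $B_r$ from $x$ is at most $G(x)/m$. This proves positive recurrence.

Finally, a monotone function has at most countably many plateaus. Also, a Lipschitz function maps the set where its derivative vanishes or fails to exist onto a null set. This gives the last two assertions. ∎

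### 2.2. Proof of Theorem 1.4

Put $\lambda':=\Lambda(\theta')$ and
$$H(x,p):=\tfrac12|p|^2+\min_u\big[b(x,u)\cdot p+\theta c(x,u)\big].$$
Let $V\ge1$ solve the HJB equation for $\theta'c$ at level $\lambda'$, and let $\psi:=\log V$. With $5\kappa:=(\theta'-\theta)/C_0$, we have
$$\tfrac12\Delta\psi(x)+H(x,\nabla\psi(x))\le\lambda'-5\kappa\langle x\rangle^2. \tag{2.1}$$

For each $x$, the function $y\mapsto V(x+y/\langle x\rangle)$ solves a linear equation in $B_2$ whose coefficients are bounded independently of $x$. The Harnack and $\mathscr W^{2,p}$ estimates therefore give
$$|\nabla\psi(x)|\le K\langle x\rangle$$
for some $K\ge1$. Moreover, if $|p|,|p'|\le3K\langle x\rangle$ and $|x-y|\le\langle x\rangle$, then
$$|H(x,p)-H(y,p')|\le C\langle x\rangle\big(|x-y|+|p-p'|\big). \tag{2.2}$$

**Step 1. A supersolution with smooth majorants.** For $\alpha\in(0,1/(2K))$ and $M>0$, define
$$\psi_1(x):=\psi(x)+\alpha|x|^2,\qquad\psi_2(x):=M+\min_y\Big[\psi(y)+\frac{|x-y|^2}{2\alpha}\Big],\qquad w:=\psi_1\wedge\psi_2 .$$
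Let $y=y(x)$ be a Borel choice of minimizer. Then
$$p:=\frac{x-y}{\alpha}=\nabla\psi(y),\qquad\Delta\psi(y)\ge-\frac d\alpha .$$
The first relation gives $\langle y\rangle\le2\langle x\rangle$ and $|x-y|\le2K\alpha\langle x\rangle$. By (2.1) and (2.2), we can fix $\alpha$ so small that, for all $x$,
$$\tfrac12\Delta\psi_1+H(x,\nabla\psi_1)\le\lambda'-4\kappa\langle x\rangle^2,\qquad H(x,p)\le\lambda'+\frac d{2\alpha}-4\kappa\langle x\rangle^2. \tag{2.3}$$

Next fix $M>\max\{\psi_1(x):\kappa\langle x\rangle^2\le d/\alpha\}$. Then $\kappa\langle x\rangle^2>d/\alpha$ wherever $\psi_2<\psi_1$. Since $\psi_2\le M+\psi$, the set $A:=\{\psi_1\le\psi_2\}$ is compact. The function $w$ is nonnegative and locally Lipschitz, with $|\nabla w|\le3K\langle x\rangle$ a.e.

Using a cutoff, choose $\hat\psi\in C^2(\mathbb R^d)$ with $\hat\psi\ge\psi_1$, equal to $\psi_1$ near $A$, and equal to a quadratic polynomial outside a ball. Define
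$$\varphi_x(z):=\begin{cases}\hat\psi(z),&x\in A,\\ M+\psi(y(x))+|z-y(x)|^2/(2\alpha),&x\notin A.\end{cases}$$
Then $\varphi_x\ge w$, $\varphi_x(x)=w(x)$, and $|\nabla\varphi_x(x)|\le3K\langle x\rangle$. The Hessians of these functions are uniformly bounded and have a common modulus of continuity $\omega$, which we take to be bounded. By (2.3),
$$\tfrac12\Delta\varphi_x(x)+H(x,\nabla\varphi_x(x))\le\lambda'-3\kappa\langle x\rangle^2. \tag{2.4}$$
Let $v(x)$ be a Borel minimizer in the definition of $H(x,\nabla\varphi_x(x))$. From now on, constants may depend on $\alpha$ and $M$, but not on $x$, $\delta$ or $\tau$.

**Step 2. One sampling period.** Fix a model in $\mathfrak M_\delta$ and a measurement $x$, and let $r:=|z-x|$. Define
$$\mathscr E[\phi](z):=\tfrac12\operatorname{tr}\big(\tilde a\,\nabla^2\phi\big)+\tfrac12|\tilde\sigma^{\mathsf T}\nabla\phi|^2+\tilde b(z,v(x))\cdot\nabla\phi+\theta\tilde c(z,v(x)).$$
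By (2.4) and Assumption 1.1,
$$\mathscr E[\varphi_x](z)\le\lambda'-3\kappa\langle x\rangle^2+C\omega(r)+C(\langle x\rangle r+r^2)+C\delta(\langle x\rangle^2+r^2).$$
By Young's inequality, for small $\delta$ the right-hand side is at most $\lambda'-2\kappa\langle x\rangle^2+Nr^2$, where $N$ is a constant.

For $0\le t\le\tau$, let $\phi(t,z):=\varphi_x(z)+(N+1)(\tau-t)r^2$. If $(N+1)\tau\le1$, the added term changes $\mathscr E$ by at most $C(N+1)\tau(\langle x\rangle^2+r^2)$. Its time derivative is $-(N+1)r^2$. Hence, for small $\delta$ and $\tau\le\delta$,
$$\partial_t\phi+\mathscr E[\phi]\le\lambda'-\kappa\langle x\rangle^2 .$$
Since $\phi(\tau,\cdot)\ge w$, Itô's formula and Fatou's lemma under the constant action $v(x)$ give
$$\log\mathbb E_z\Big[e^{\theta\int_0^\tau\tilde c\,dt+w(X_\tau)}\Big]\le\lambda'\tau-\kappa\tau\langle x\rangle^2+\phi(0,z). \tag{2.5}$$

**Step 3. Sensor errors and iteration.** We have
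$$\phi(0,z)\le w(z)+C(\langle z\rangle r+r^2),\qquad\langle x\rangle^2\ge\langle z\rangle^2-2\langle z\rangle r .$$
So if $r\le\delta\tau(\langle z\rangle+|\xi|)$, the right-hand side of (2.5) is at most
$$\lambda'\tau+w(z)-\kappa\tau\langle z\rangle^2+C\delta\tau\big(\langle z\rangle^2+|\xi|^2\big).$$
For a standard Gaussian vector $\xi$ and small $\delta$, we have $\log\mathbb E\,e^{C\delta\tau|\xi|^2}\le C'\delta\tau$. Therefore, for small $\delta$,
$$\exp\Big(\int_0^{k\tau}\big(\theta\tilde c(X_t,U_t)-\lambda'\big)dt+w(X_{k\tau})\Big),\qquad k\ge0,$$
is a supermartingale for the filtration generated by $(W_s)_{s\le k\tau}$ and $\xi_0,\dots,\xi_{k-1}$. Since $w\ge0$ and $\tilde c\ge0$, part 1 follows.

**Step 4. Proof of part 2.** Letting $\theta'\downarrow\theta$ in part 1 shows that the second limit is at most $\Lambda(\theta+)$. The model $(b,I,(1+\delta)c)$ gives the reverse inequality.

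The first limit is at most $\Lambda(\theta)$, since the nominal model belongs to $\mathfrak M_\delta$. For the converse, take models in $\mathfrak M_{\delta_n}$, with $\delta_n\to0$, whose values $\lambda_n$ converge to a finite $\lambda$. Let $V_n$ be the solutions given by (F1), scaled so that $\min V_n=1$.

At a minimum point $x_n$ of $V_n$, the HJB equation gives $\theta\min_u\tilde c_n(x_n,u)\le\lambda_n$. So $(x_n)$ is bounded, and $(V_n)$ is locally bounded by Harnack's inequality. The leading coefficients converge uniformly to those of $\frac12\Delta$, so the interior $\mathscr W^{2,p}$ estimates are uniform in $n$.

A subsequence thus converges, weakly in $\mathscr W^{2,p}_{\rm loc}$ and in $C^1_{\rm loc}$, to a solution $V\ge1$ of the nominal equation at level $\lambda$. Lemma 1.5 gives $\Lambda(\theta)\le\lambda$. ∎

## 3. Proofs of the results on the scalar models

### 3.1. A shooting lemma

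In this section $d=1$ and $\sigma=1$. The drift is odd in $x$ and nonpositive for $x\ge0$, and the cost is even in $x$. Let
$$H(x,q):=\tfrac12q^2+\min_u\big[b(x,u)q+c(x,u)\big].$$
In terms of $q=V'/V$, the HJB equation becomes
$$q'=2\big(\lambda-H(x,q)\big). \tag{3.1}$$

Let $q_\lambda$ be the solution of (3.1) for $x\ge0$ with $q_\lambda(0)=0$. It is nondecreasing in $\lambda$. On bounded $x$-intervals, the right-hand side of (3.1) lies between $-2q^2$ and $-\frac12q^2$ for large $|q|$. So a solution is either *global*, or it tends to $-\infty$ at a finite point. The second alternative persists under small changes of the parameters.

We call a locally absolutely continuous function $q$ on $[0,\infty)$ a *lower solution* if $q'\le2(\lambda-H(x,q))$ a.e.

**Lemma 3.1.** *(a) Every lower solution is positive for all large $x$.*

*(b) The solution $q_\lambda$ is global if and only if $\lambda\ge\Lambda^*(c)$.*

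*(c) Suppose that $\Lambda^*(c)<\infty$, and let $q^*:=q_{\Lambda^*(c)}$. If $\gamma\in C^1[R,\infty)$ satisfies $\gamma'<2(\lambda-H(x,\gamma))$ for some $\lambda<\Lambda^*(c)$, then $q^*\le\gamma$ on $[R,\infty)$.*

*Proof.* (a) For large $x$ and $q\le0$, we have $2(\lambda-H)\le-q^2-1$. So a lower solution that is nonpositive at some large $x$ would reach $-\infty$ at a finite point.

(b) Let $V(x):=\exp\int_0^{|x|}q_\lambda$. If $q_\lambda$ is global, then $V$ is a normalized solution of (1.2) by (a). Hence $\Lambda^*(c)\le\lambda$ by Lemma 1.5.

Suppose instead that $q_\lambda\to-\infty$ at $R<\infty$. We may assume that $\Lambda^*(c)$ is finite. Since $q_\lambda'\ge-2q_\lambda^2$ near $R$, we have $V\to0$ at $\pm R$. With $V^*$ given by (F1), the function $\log V-\log V^*$ has an interior maximum on $(-R,R)$. Comparing the two equations at that point gives $\lambda\le\Lambda^*(c)$. The same argument applies to slightly larger $\lambda$, so the inequality is strict.

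(c) Suppose that $q^*(x_0)>\gamma(x_0)$ for some $x_0\ge R$. Then $q_{\lambda_1}(x_0)>\gamma(x_0)$ for some $\lambda_1\in(\lambda,\Lambda^*(c))$. This solution stays above $\gamma$ afterwards, so it is global. That contradicts (b). ∎

*Verification of Example 1.1.* For the cost $\theta c$ we have $H(x,q)=\theta+x^2P(q/x)$, where
$$P(z):=\min\big\{\tfrac12z^2-z+\theta,\ \tfrac12z^2-10z+25\theta\big\}.$$
If $P(z)=0$, then $q=zx$ solves (3.1) at level $\theta+z/2$. Let $z_*$ be the smallest zero of $P$.

If $\lambda=\theta+z/2$ with $z<z_*$, comparison gives $q_\lambda\le zx$. Then $q_\lambda'\le z-2x^2\min_{(-\infty,z]}P$, so $q_\lambda$ is not global by Lemma 3.1(a). Therefore $\Lambda^*(\theta c)=\theta+z_*/2$.

The smaller roots of the two polynomials are
$$z_1=1-\sqrt{1-2\theta}\le2\theta\quad(\theta\le\tfrac12),\qquad z_2=10\big(1-\sqrt{1-\theta/2}\big)\ge\tfrac52\theta\quad(\theta\le2).$$
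This gives the stated formula.

For $\theta$ slightly below $\frac12$, the first polynomial is positive at $z_2$. So both $e^{z_1x^2/2}$ and $e^{z_2x^2/2}$ solve the HJB equation. The ground state drifts are $(z_1-1)x$ and $(z_2-10)x$, and both are stable. The same computation with a single action shows that the two levels are the costs of the two constant gains.

### 3.2. Proof of Theorem 1.2

Choose a probability measure $\nu$ on $(3,4)$ that dominates half of Lebesgue measure and whose set of atoms is $D$. For $\lambda\in(3,4)$, let
$$z_-(\lambda):=2+\nu((\lambda,4)),\qquad z_+(\lambda):=2+\nu([\lambda,4)).$$
Define $\ell=\lambda$ on $[z_-(\lambda),z_+(\lambda)]$, $\ell=4$ on $(-\infty,2]$, and $\ell=3$ on $[3,\infty)$. Then $\ell$ is nonincreasing and $2$-Lipschitz. We have $z_-(\lambda)<z_+(\lambda)$ exactly when $\lambda\in D$.

**Proof of part 1.** Under the action $20$, the function $e^{10x^2}$ is an eigenfunction for the cost $2c$. Under the action $4$, the function $e^{2x^2}$ is an eigenfunction for $c$ at level $3$. By Lemma 1.5, $\Lambda^*(2(c+th))<\infty$ and $\lambda_h(0)\le3$.

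For fixed $\lambda$ and large $t$, every solution of (3.1) for $c+th$ reaches $-\infty$ within any fixed interval on which $h$ is bounded away from zero. Hence $\lambda_h(t)\to\infty$, and part 1 follows.

**The equation outside the support of $h$.** Fix $R\ge4$ with $\operatorname{supp}h\subset(-R,R)$. For $x\ge R$, the function $z=q/x$ satisfies
$$xz'=2\big(\lambda-\ell_x(z)\big),\qquad\ell_x(z):=H(x,xz)+\frac z2 . \tag{3.2}$$
In the minimum defining $\ell_x(z)$, an action $u\le4$ contributes
$$\tfrac12x^2y^2+\tfrac12y+\ell(z-y),\qquad y:=z-u .$$
This is at least $\ell(z)+\frac12x^2y^2-\frac52|y|$. For $0\le z\le4$, the action $20$ contributes at least $28x^2$. Consequently,
$$\ell_x\ge\ell-4x^{-2}\ \text{ on }[0,4],\qquad\ell_x\le\ell\ \text{ on }[1,4]. \tag{3.3}$$
For $z\in[\frac32,\frac72]$, every minimizing action satisfies $|z-u|\le5x^{-2}$, and
$$\ell_x(z)=\min_{|y|\le5x^{-2}}\big[\tfrac12x^2y^2+\tfrac12y+\ell(z-y)\big]. \tag{3.4}$$
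In particular, $\ell_x$ is nonincreasing on $[\frac32,\frac72]$.

Let $\lambda\in(3,4)$. We claim that every global solution at level $\lambda$ satisfies
$$\liminf_{x\to\infty}z(x)\ge z_-(\lambda). \tag{3.5}$$
Indeed, let $0<z_0<z_-(\lambda)$. By (3.3), there is $\varepsilon>0$ such that $xz'\le-\varepsilon$ whenever $x$ is large and $0\le z\le z_0$. A solution that is at most $z_0$ at some large $x$ would then reach zero. This contradicts Lemma 3.1(a).

Next suppose that $\lambda=\lambda_h(t)$, and let $q^*$ be the solution in Lemma 3.1(c) for $c+th$. By (3.3), that lemma applies to $\gamma=z_0x$ for each $z_0\in(z_+(\lambda),4]$. Therefore
$$q^*(x)\le z_+(\lambda)\,x,\qquad x\ge R. \tag{3.6}$$

**Proof of part 2.** Let $\lambda\in(3,4)\setminus D$, and suppose that $\lambda_h(t_1)=\lambda_h(t_2)=\lambda$ with $t_1<t_2$. By comparison, the corresponding solutions satisfy $z_1>z_2$ on $[R,\infty)$. By (3.5) and (3.6), they converge to the same point of $(2,3)$. But by (3.2) and the monotonicity of $\ell_x$, the difference $z_1-z_2$ is eventually nondecreasing. This is a contradiction, so $\lambda$ is not a plateau value.

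Now let $\lambda\in D$ and $z_0\in(z_-(\lambda),z_+(\lambda))$. For $z$ near $z_0$ and large $x$, formula (3.4) gives $\ell_x(z)=\lambda-1/(8x^2)$. Hence
$$Q(x):=z_0x-\frac1{8x}$$
solves (3.1) on some half-line $[R_1,\infty)$ with $R_1\ge R$.

Let $q^t$ be the solution starting from zero, at level $\lambda$, for the cost $c+th$. We set $q^t(R_1)=-\infty$ if it does not reach $R_1$. There are two implications.

- If $q^t(R_1)\ge Q(R_1)$, then $q^t$ is global, so $\lambda_h(t)\le\lambda$.
- If $q^t(R_1)\le Q(R_1)$, then $\lambda_h(t)\ge\lambda$. Indeed, at any level $\lambda'\in(3,\lambda)$ the solution starting from zero stays below $Q$ beyond $R_1$. It cannot be global, by (3.5) and the inequality $z_-(\lambda')>z_0$.

By part 1, we therefore have $q^t(R_1)>Q(R_1)$ at $t=0$, and $q^t(R_1)<Q(R_1)$ for large $t$. Both conditions are open in $t$. So equality holds for some $t=t(z_0)$.

For this $t$ we have $\lambda_h(t)=\lambda$ and $q^t(x)/x\to z_0$. Distinct values of $z_0$ thus give distinct values of $t$. Hence $\lambda$ is a plateau value.

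**Proof of part 3.** Let $t<t'$ lie in the same plateau, with level $\lambda$. Clearly (SM) fails for $c+th$. Both $q^t$ and $q^{t'}$ are global, and $q^t(R)>q^{t'}(R)$.

For small $|\varepsilon|$, the solution for $c+th$ starting from $q(0)=\varepsilon$ therefore stays above $q^{t'}$ beyond $R$. By symmetry, the same reasoning applies on the negative half-line. Thus for every small $\varepsilon$ there is a normalized solution of (1.2) at level $\lambda$ with $V'(0)=\varepsilon$.

Suppose that $D$ is dense, and let $I\subset J$ be an open interval. Either $\lambda_h$ is constant on $I$, or the interior of $\lambda_h(I)$ contains a point of $D$. In both cases $I$ meets the interior of a plateau.

**Proof of part 4.** Under (SM), an optimal $v$ is a minimizing selector for $V=\exp\int_0^{|x|}q^*$, by (F1). By Theorem 1.1 and (F3), $V$ is its only ground state up to a factor.

For large $x$, the bounds (3.5) and (3.6) give $q^*(x)/x\in[\frac32,\frac72]$. So the ground state drift satisfies
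$$|q^*(x)-v(x)x|\le5/x\quad\text{a.e.},$$
and likewise for negative $x$.

Brownian motion with drift $-\varepsilon$ has hitting times with no exponential moment of order greater than $\varepsilon^2/2$. By comparison, with $\varepsilon$ arbitrarily small, the hitting time of a ball by the ground state diffusion has no exponential moment of any positive order. This excludes geometric ergodicity. ∎

### 3.3. Proof of Theorem 1.3

**The model.** Enlarging $D$, we may assume that it is dense in $[1,\infty)$. Let $\nu$ be a probability measure on $D$ that charges every point of $D$. For $s\ge1$ put
$$u_-(s):=\tfrac12+\tfrac14\nu([1,s)),\qquad u_+(s):=\tfrac12+\tfrac14\nu([1,s]).$$
Let $\mathbb U$ be the interval $[\frac12,\frac34]$ with the gaps $(u_-(s),u_+(s))$, $s\in D$, removed. The relations $\Theta(u_\pm(s))=s$ and $\Theta(\frac34)=\infty$ define a continuous nondecreasing map $\Theta:\mathbb U\to[1,\infty]$. Set
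$$r(x,u):=x\langle x\rangle^{u-1},\qquad\vartheta(x,u):=\Theta(u)\wedge\langle x\rangle^{1/4},\qquad\epsilon(x):=\langle x\rangle^{-1/2},$$
and
$$b:=-\vartheta r,\qquad c:=1+\tfrac12(1-\epsilon)\vartheta r^2 .$$
Assumptions (A1)–(A4) and the stated bound on the drift hold. For the cost $\theta c$, the Hamiltonian is
$$H_\theta(x,q)=\min_uP_{\theta,u}(x,q),\qquad P_{\theta,u}:=\tfrac12q^2-\vartheta rq+\theta c .$$

**Proof of part 1.** By monotonicity it suffices to take $\theta\ge1$. Let $u=u_-(\theta)$ and $\gamma:=\theta r(\cdot,u)$. For large $x$ we have $\vartheta(x,u)=\theta$, and so
$$H_\theta(x,\gamma)\le\theta-\tfrac12\theta^2\epsilon r^2\to-\infty .$$
Since $\gamma'$ is bounded and $\gamma(0)=0$, we get $q_\lambda\ge\gamma$ for all sufficiently large $\lambda$. By Lemma 3.1(b), the value is finite.

Let $q_\theta^*$ denote the solution $q^*$ for the cost $\theta c$. Lemma 3.1(c) also gives
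$$q^*_\theta(x)\le\theta x^{u_-(\theta)}\qquad\text{for large }x. \tag{3.7}$$

The next lemma shows that each gap of $\mathbb U$ acts as a barrier. The essential point is that its radius does not depend on $\theta$.

**Lemma 3.2.** *Let $s\in D$, $m\in(u_-(s),u_+(s))$, and $\bar\lambda\in\mathbb R$. There is $R\ge1$ with the following property. If $\theta>s$ and $\lambda\le\bar\lambda$, then every lower solution $q$ for $\theta c$ at level $\lambda$ satisfies $q(x)>x^m$ for all $x\ge R$.*

*Proof.* Let $\theta\ge1$, and let $x$ exceed a threshold depending only on $s$ and $m$.

If $u\ge u_+(s)$ and $0\le q\le x^m$, then $r\ge4q$ and $\theta c\ge\frac14\vartheta r^2$. Hence
$$P_{\theta,u}(x,q)\ge\tfrac12q^2. \tag{3.8}$$
If $u\le u_-(s)$, then $\vartheta r\le sx^{u_-(s)}\le\frac14x^m$. Together, these bounds give $H_\theta(x,x^m)\ge\frac14x^{2m}$.

Choose $R$ beyond this threshold with $\frac14R^{2m}>\bar\lambda$. A lower solution that is at most $x^m$ at some point of $[R,\infty)$ then stays below this curve afterwards.

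Now let $s<\theta_1<\theta$. For large $x$ we have $\theta_1(1-\epsilon)\ge s$. For $u\le u_-(s)$ this gives
$$P_{\theta_1,u}(x,q)\ge\tfrac12(q-\vartheta r)^2\ge0 .$$
Combining this with (3.8), we obtain
$$\min_{0\le q\le x^m}H_\theta(x,q)\ge(\theta-\theta_1)\min_uc(x,u)\to\infty .$$
So a lower solution that stays below $x^m$ cannot remain positive. This contradicts Lemma 3.1(a). ∎

**Proof of part 2.** Let $s\in D$, and suppose that $\Lambda^*(\theta c)\to\Lambda^*(sc)$ as $\theta\downarrow s$. By continuous dependence in (3.1), $q^*_\theta\to q_s^*$ locally uniformly.

Apply Lemma 3.2 with $\bar\lambda=\Lambda^*((s+1)c)$, and pass to the limit. This gives $q_s^*(x)\ge x^m$ for all $x\ge R$. Since $m>u_-(s)$, this contradicts (3.7).

**Proof of part 3.** Let $v$ be optimal for $\theta c$, and suppose that $\tilde\lambda:=\Lambda^v(\theta'c)<\infty$ for some $\theta'>\theta$. Choose $s\in D\cap(\theta,\theta')$. Put $\mu:=u_-(s)$, and fix $m\in(\mu,u_+(s))$.

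By (F2), $v$ has ground states for $\theta c$ and for $\theta'c$. Let $q$ and $\tilde q$ be their logarithmic derivatives. After reflecting $x$ if necessary, we may assume that $q(0)\le0$. With $k:=-b_v$ and $\lambda:=\Lambda^*(\theta c)$, we have, a.e. on $[0,\infty)$,
$$\tfrac12q'=\lambda-\tfrac12q^2+kq-\theta c_v,\qquad\tfrac12\tilde q'=\tilde\lambda-\tfrac12\tilde q^2+k\tilde q-\theta'c_v. \tag{3.9}$$
Both functions are lower solutions for the respective costs. By comparison, $q\le q_\theta^*$. By Lemma 3.1(a), (3.7) and Lemma 3.2, for large $x$ we have
$$0<q\le\theta x^\mu,\qquad\tilde q>x^m. \tag{3.10}$$

We first show that the drift of $v$ is weak on average. Let $E:=\{x:v(x)\ge u_+(s)\}$. Off $E$ we have $k\le sx^\mu$. On $E$, for large $x$,
$$\theta c_v-kq\ge k\big(\tfrac14r-q\big)\ge kx^\mu .$$
The first equation in (3.9) therefore gives, for large $x$,
$$\tfrac12q'\le Cx^{2\mu}-\mathbb 1_E\,kx^\mu .$$
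Integrating over $[X,2X]$ and using (3.10), we obtain $\int_X^{2X}k\,dx\le CX^{\mu+1}$. Summing over dyadic intervals yields
$$\int_0^Xk\,dx\le CX^{\mu+1},\qquad X\ge1 .$$

On the other hand, the second equation in (3.9) and the bound (3.10) give
$$(\log\tilde q)'\le2\tilde\lambda+2k-x^m$$
for large $x$. Since $m>\mu$, integration shows that $\log\tilde q(X)\to-\infty$. This contradicts (3.10) and completes the proof. ∎
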